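# A Short Proof of Asymptotic Normality for the Weighted $L_2^2$ Divergence Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng, Ding, Diao and Tarokh showed that their weighted $L_2^2$ two-sample statistic is asymptotically standard normal under the null hypothesis and diverges under every fixed alternative. This note proves their theorem from first principles. Normality comes from deleting two observations and making one first-order Taylor expansion. No martingale, fourth moment, iterated kernel or earlier central limit theorem is needed, and the two kernel bounds that give consistency also control the expansion. The argument covers all bandwidths with $h\to0$ and $n^2h^d\to\infty$, a range that contains the original one.

## I. Introduction

Given samples of size $n$ from two densities $f$ and $g$ on $\mathbb R^d$, one wishes to decide between $\mathcal H_0$: $f=g$ almost everywhere, and its negation $\mathcal H_1$. Li [2] built a test on a kernel estimate of $\int(f-g)^2$. To emphasize a chosen region, Deng, Ding, Diao and Tarokh [1] estimate instead

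$$D=\int (f-g)^2w$$

for a positive weight $w$. Their main result [1, Theorem 2] establishes the asymptotic level and power of the resulting test.

The difficulty is the null limit, since the statistic is then a degenerate U-statistic whose kernel changes with $n$. The proof in [1] invokes Hall's theorem [3]. That theorem rests on the martingale central limit theorem, and applying it requires estimates for the fourth moment of the kernel and for an iterated kernel. Other routes include de Jong's fourth moment theorem [4], exchangeable pairs [5], [6], Stein couplings [7], and conditioning on a binning of the data [8]. The closest result to the one used here is that of Jammalamadaka and Janson [9]. They obtain normality from bounds on the supremum and the row integrals of the kernel, through moments of all orders and a count of multigraphs. Källberg and Seleznjev [10] applied it to the unweighted test with an indicator kernel, assuming $n^2h^d\to\infty$.

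Much less is needed for the present statistic. Fix one summand, and expand the characteristic function around the sum of the terms that share no index with it. Degeneracy removes every term of order at most one except the variance. The remainder is bounded by integrating out a single observation. In particular, there is no conditional variance whose concentration must be proved.

The ingredients have well-known sources. The differential equation for the characteristic function is the method of Stein [11] and Tikhomirov [12]. Splitting off the neighbours of a summand is the standard device for dissociated and decomposable sums [13], [14]. The hypotheses and qualitative conclusion of Lemma 1 below are those of [9] in the degenerate case. The contribution of this note is the short proof.

Section II defines the statistic and states the results. Section III treats a weight chosen from a training sample of fixed size. All proofs are in the Appendix.

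## II. Test Statistics

*Notation:* The variables $X_j\sim f$ and $Y_j\sim g$ are all independent, and $Z_j=(X_j,Y_j)$. The symbols $\to_p$ and $\to_d$ mean convergence in probability and in distribution as $n\to\infty$. Constants $C$, and those implicit in $O(\cdot)$, may depend on $K,f,g,w$ but not on $n$.

### A. The Estimator and the Test Statistic

Let $K$ be a kernel and $h=h(n)>0$ a bandwidth. For $u\in\{w,w^2\}$, $z=(x,y)$ and $z'=(x',y')$, put

$$\gamma_u(x,y)=\frac1{h^d}K\Big(\frac{x-y}{h}\Big)\frac{u(x)+u(y)}2,$$

$$b_u^{\pm}(z,z')=\gamma_u(x,x')+\gamma_u(y,y')\pm\gamma_u(x,y')\pm\gamma_u(y,x').$$

Write $U_n(b)=\binom n2^{-1}\sum_{j<l}b(Z_j,Z_l)$ and $\kappa=\int K^2$. The divergence $D$ and the quantity $\sigma^2=2\kappa\int(f+g)^2w^2$ are estimated by

$$\widehat D_n=U_n(b_w^-),\qquad \hat\sigma_n^2=2\kappa\,U_n(b_{w^2}^+),$$

and the test statistic is

$$T_n=(n-1)h^{d/2}\,\widehat D_n/\hat\sigma_n,$$

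with $T_n=0$ if $\hat\sigma_n=0$. These are definitions (1), (3) and (4) of [1], with the eight terms there grouped in pairs.

The following lemma takes the place of Hall's theorem.

**Lemma 1:** Let $Z_1,\dots,Z_n$ be i.i.d., with $n\ge2$. Let $a$ be a symmetric measurable real function such that, for some $\delta>0$ and all $z,z'$,

$$E\,a(z,Z_1)=0,\qquad |a(z,z')|\le\delta,\qquad E|a(z,Z_1)|\le\delta/n. \tag{1}$$

Put $W=\sum_{j<l}a(Z_j,Z_l)$ and $s^2=\binom n2E\,a(Z_1,Z_2)^2$. Then, for all real $t$,

$$\big|Ee^{itW}-e^{-s^2t^2/2}\big|\le6\delta|t|.$$

*Remark 1:* Hall's theorem also covers kernels that lack the uniform bounds in (1). That generality is not needed here, because the bounds follow directly from the assumptions of [1].

### B. Consistency and Asymptotic Normality

*Assumption 1:* $K:\mathbb R^d\to[0,\infty)$ is bounded and even, and $\int K=1$.

*Assumption 2:* $h\to0$ and $n^2h^d\to\infty$.

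*Assumption 3:* Both densities are continuous and bounded.

*Assumption 4:* $w$ is continuous and bounded, and $w>0$ almost everywhere.

*Remark 2:* These conditions are implied by Assumptions 1–4 of [1], which require among other things that $K$ be continuous and that $nh^d\to\infty$. They give $0<\sigma<\infty$, and $D>0$ under $\mathcal H_1$.

The next two statements therefore contain Theorems 1 and 2 of [1].

**Theorem 1:** If Assumptions 1–4 hold, then $E(\widehat D_n-D)^2\to0$ and $\hat\sigma_n^2\to_p\sigma^2$.

**Theorem 2 (main theorem):** Let Assumptions 1–4 hold. Under $\mathcal H_0$, $T_n\to_d\mathcal N(0,1)$. Under $\mathcal H_1$, $P(T_n>B_n)\to1$ for every deterministic sequence $B_n=o(nh^{d/2})$.

## III. Selected Weight Functions

In [1] the weight may also be chosen from a family $w(\cdot\,;\theta)$ using the first $k$ pairs, which are then reused in the test. For fixed $k$, the null limit [1, Theorem 4] follows from the same estimates. The results of [1] on growing training samples are separate from the main theorem and are not treated here.

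**Theorem 3:** Let Assumptions 1–3 hold. Let $w(x;\theta)$ be jointly measurable and satisfy Assumption 4 for each $\theta$. Fix $k$, and let $\hat\theta_k$ be a measurable function of $Z_1,\dots,Z_k$. Under $\mathcal H_0$, the statistic $T_n$ computed from all $n$ pairs with weight $w(\cdot\,;\hat\theta_k)$ converges in distribution to $\mathcal N(0,1)$.

## IV. Appendix

### Proof of Lemma 1

Write $W=S+R$, where $S=\xi+A+B$ collects the terms involving $Z_1$ or $Z_2$:

$$\xi=a(Z_1,Z_2),\qquad A=\sum_{j\ge3}a(Z_1,Z_j),\qquad B=\sum_{j\ge3}a(Z_2,Z_j).$$

Let $v=E\xi^2$, so that $v\le\delta^2/n$ by (1). Two distinct summands of $W$ are orthogonal, as one sees by integrating out a variable that occurs in only one of them. Hence $EA^2\le nv$ and $ES^2\le2nv\le2\delta^2$.

Since $A$ does not involve $Z_2$, integrating out $Z_2$ gives the key estimate

$$E|\xi|A^2\le\frac\delta n\,EA^2\le\delta v.$$

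By symmetry $E|\xi|B^2\le\delta v$, and clearly $E|\xi|^3\le\delta v$. As $S^2\le3(\xi^2+A^2+B^2)$, we get $E|\xi|S^2\le9\delta v$.

The variable $R$ depends only on $Z_3,\dots,Z_n$. Integrating out $Z_2$ shows that $\xi e^{itR}$ and $\xi Ae^{itR}$ have mean zero, and integrating out $Z_1$ does the same for $\xi Be^{itR}$. Since $\xi$ is independent of $R$,

$$E\big[\xi(1+itS)e^{itR}\big]=itv\,Ee^{itR}.$$

Let $\varphi(t)=Ee^{itW}$. The inequalities $|e^{itS}-1-itS|\le t^2S^2/2$ and $|Ee^{itR}-\varphi(t)|\le|t|\,E|S|$ now yield

$$\big|E[\xi e^{itW}]-itv\varphi(t)\big|\le\frac{t^2}2E|\xi|S^2+t^2v\,E|S|\le\Big(\frac92+\sqrt2\Big)\delta vt^2\le6\delta vt^2.$$

By exchangeability, $\varphi'(t)=i\binom n2E[\xi e^{itW}]$. Therefore

$$|\varphi'(t)+s^2t\,\varphi(t)|\le6\delta s^2t^2.$$

For $t\ge0$, integrating the derivative of $e^{s^2t^2/2}\varphi(t)$ gives

$$\big|e^{s^2t^2/2}\varphi(t)-1\big|\le6\delta t\int_0^ts^2r\,e^{s^2r^2/2}\,dr\le6\delta t\,e^{s^2t^2/2}.$$

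This is the claim for $t\ge0$, and complex conjugation gives it for $t<0$. ■

### Proof of Theorem 1

Let $p,q\in\{f,g\}$, $u\in\{w,w^2\}$ and $b=b_u^\pm$. Since $K,u,p$ are bounded and $\int K=1$,

$$0\le\gamma_u\le Ch^{-d},\qquad \sup_x\int\gamma_u(x,y)p(y)\,dy\le C. \tag{2}$$

Adding four terms and enlarging $C$, we obtain

$$|b|\le Ch^{-d},\qquad \sup_zE|b(z,Z_1)|\le C. \tag{3}$$

For $m=1,2$, the substitution $x=y+hr$ gives

$$\begin{aligned}h^{(m-1)d}\iint\gamma_u(x,y)^mp(x)q(y)\,dx\,dy&=\iint K(r)^m\Big(\frac{u(y+hr)+u(y)}2\Big)^mp(y+hr)\,q(y)\,dr\,dy\\&\to\int K^m\int u^mpq.\end{aligned} \tag{4}$$

The limit holds by continuity and dominated convergence, the integrand being at most a constant multiple of $K(r)q(y)$. Taking $m=1$ shows that $EU_n(b_u^\pm)\to\int(f\pm g)^2u$.

In the variance of $U_n(b)$, summands with disjoint indices are independent. Summands sharing exactly one index have covariance $O(1)$, by (3) after conditioning on the shared variable. Each summand has variance $O(h^{-d})$, again by (3). Thus

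$$\operatorname{Var}U_n(b)=O\Big(\frac{n^3+n^2h^{-d}}{n^4}\Big)\to0.$$

So $U_n(b_u^\pm)\to\int(f\pm g)^2u$ in mean square, which proves both assertions. ■

### Proof of Theorem 2

Under $\mathcal H_1$, Theorem 1 gives $T_n/(nh^{d/2})\to_pD/\sigma>0$, while $B_n/(nh^{d/2})\to0$. Hence $P(T_n>B_n)\to1$.

Under $\mathcal H_0$, take $a=2h^{d/2}b_w^-/n$, so that $W=(n-1)h^{d/2}\widehat D_n$. Because $X_1$ and $Y_1$ have the same law, $E\,a(z,Z_1)=0$ for every $z$. By (3), the other two conditions in (1) hold with

$$\delta=2C\Big(h^{d/2}+\frac1{nh^{d/2}}\Big)\to0.$$

It remains to find the limit of

$$s^2=2\Big(1-\frac1n\Big)h^d\,E\big[\gamma_w(X_1,X_2)+\gamma_w(Y_1,Y_2)-\gamma_w(X_1,Y_2)-\gamma_w(Y_1,X_2)\big]^2.$$

Two different terms in the bracket share at most one variable, so their product has expectation at most $C^2$ by (2). For each of the four squares, $h^d$ times its expectation tends to $\kappa\int f^2w^2$, by (4) with $m=2$. Hence

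$$s^2\to8\kappa\int f^2w^2=\sigma^2.$$

Lemma 1 and Lévy's continuity theorem give $W\to_d\mathcal N(0,\sigma^2)$. Since $\hat\sigma_n\to_p\sigma>0$, Slutsky's lemma gives $T_n\to_d\mathcal N(0,1)$. ■

### Proof of Theorem 3

Condition on $Z_1,\dots,Z_k$, which fixes the weight. Keeping that weight, let $U_n'(b)$ be computed after replacing these $k$ pairs by fresh independent copies. Theorems 1 and 2 apply to the modified sample. By (3), the conditional mean of $nh^{d/2}|U_n(b)-U_n'(b)|$ is

$$O\Big(kh^{d/2}+\frac{k^2}{nh^{d/2}}\Big)\to0$$

for both $b=b_w^-$ and $b=b_{w^2}^+$. The replacement thus changes the numerator of $T_n$, and also $\hat\sigma_n^2$, by amounts tending to zero in conditional probability. By Slutsky's lemma, the conditional distribution function of $T_n$ tends to the standard normal one. Bounded convergence removes the conditioning. ■
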